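\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Pseudo Lack-of-Memory in Infinite Systems without Gaps:\\ A Characterization through Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We identify the stochastic mechanism behind the pseudo lack-of-memory property of Ricci (2024) in infinite systems without gaps. These are sequences of positive, finite lifetimes with continuous distributions in which, almost surely, every failure time is a limit of earlier ones. We require each finite subvector to satisfy the weak lack-of-memory equation with the product replaced by a strict T-norm, which may depend on the subvector. We prove that this holds if and only if, in distribution,
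\[
X_i=\int_0^{Y_i}\frac{dy}{Z+\xi_y},\qquad i\geq1,
\]
where the Marshall-Olkin sequence $(Y_i)$ and the subordinator $\xi$ are driven by one Poisson process of shocks and $Z>0$ is independent of them. In other words, shocks arrive at a rate proportional to a continuous-state branching process. Neither symmetry nor smoothness is assumed. For exchangeable sequences without ties the condition on gaps is not needed: the property holds exactly when the conditional hazard rate is a non-decreasing branching process. Examples show that in general the condition cannot be dropped.
\end{abstract}

\section{Introduction}
The multivariate exponential distribution of Marshall and Olkin (1967) is the law of
\begin{equation}\label{MO}
Y_i=\min\{T_I:\ I\ni i\},\qquad i=1,\dots,d,
\end{equation}
where the $T_I$ are independent exponential times, with rate zero allowed, and $T_I$ is the arrival of a shock that destroys the components in the set $I$. Its place in reliability, insurance and credit risk owes much to a converse statement. If the survival function of every subvector satisfies
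\begin{equation}\label{LMP}
\bar F(x_1+t,\dots,x_k+t)=\bar F(x_1,\dots,x_k)\,\bar F(t,\dots,t),
\end{equation}
then the vector has the law of (\ref{MO}). An axiom on ageing thus forces a mechanism of failure.

Since (\ref{LMP}) excludes ageing altogether, it has been relaxed in several ways; see Muliere and Scarsini (1987) and Marshall and Olkin (2015). Ricci (2024) proposed, for $k=2$, the \emph{pseudo weak lack-of-memory property}
\begin{equation}\label{PLMP}
\bar F(x_1+t,\dots,x_k+t)=\bar F(x_1,\dots,x_k)\otimes_h\bar F(t,\dots,t),
\qquad v\otimes_h w=h\big(h^{-1}(v)h^{-1}(w)\big),
\end{equation}
where the generator $h$ is an increasing bijection of $[0,1]$. Mulinacci and Ricci (2025) showed that this is equivalent to a very natural requirement: the survival function of the residual lifetimes at age $t$ is a distortion, depending on $t$, of the initial one. These two papers solve the bivariate equation analytically and give stochastic constructions for particular families. They do not provide a counterpart of the converse of Marshall and Olkin, that is, a mechanism forced by (\ref{PLMP}).

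We obtain such a converse for infinite systems. We ask every finite subvector of $(X_i)_{i\geq1}$ to satisfy (\ref{PLMP}), \emph{each with its own generator}. This freedom is essential: even independent Gompertz lives with a common growth rate need a generator that changes with the group. Lifetimes are positive and finite, with continuous distributions. Our main result, Theorem \ref{main}, says that if every failure time is almost surely a limit of earlier ones, then the property holds if and only if, in distribution,
\begin{equation}\label{rep}
X_i=\int_0^{Y_i}\frac{dy}{Z+\xi_y},\qquad i\geq1 .
\end{equation}
Here $(Y_i)$ and the subordinator $\xi$ are built from the same Poisson shocks, and $Z>0$ is an independent frailty. In calendar time, all shocks arrive at rates proportional to one common stress level. The stress starts at $Z$, may grow exponentially, and may be raised by the shocks themselves. It is a continuous-state branching process.

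The closest earlier results concern exchangeable sequences and are surveyed in Mai (2020). By Kimberling (1974), an Archimedean structure in all dimensions comes from a static frailty $Z$. By Mai and Scherer (2009), property (\ref{LMP}) in all dimensions comes from a cumulative hazard that is a subordinator. Bernhart et al.\ (2013) combined the two constructions into scale mixtures of Marshall-Olkin laws, the case $\xi=0$ of (\ref{rep}). Sloot (2020) treated generalized Marshall-Olkin sequences, and Br\"uck et al.\ (2023) treated min-infinitely divisible ones. We add a theorem of this kind: for an exchangeable sequence without ties, (\ref{PLMP}) holds in all dimensions exactly when the conditional hazard rate is a non-decreasing branching process.

Hazards driven by branching or affine processes are well known as modelling choices; see Karlin and Tavar\'e (1982) and Duffie and G\^arleanu (2001). The sufficiency half of our theorem is a calculation of that familiar type, based on the time change of Lamperti (1967). The new part is the necessity. The functional equation contains no latent factor and no Markov property, and it states no relation between the generators. We recover the frailty from weak limits of the events that a large group survives a short time. We then show that the survivors at each later time again share a frailty, and we identify its dynamics.

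Section 2 fixes the notation. Section 3 constructs the models (\ref{rep}). Section 4 proves the characterization and shows that its hypothesis cannot be dropped. Section 5 deals with exchangeable sequences, common generators and dependence, and Section 6 concludes.

\section{Preliminaries}
A \emph{lifetime} is a random variable with values in $(0,\infty)$ and a continuous distribution function. Let $X=(X_i)_{i\in\N}$ be a sequence of lifetimes, where $\N=\{1,2,\dots\}$. The letters $A,B,C$ denote non-empty finite subsets of $\N$, $\one_A$ is the indicator sequence of $A$, and $[k]=\{1,\dots,k\}$. The letter $x$ denotes a non-negative sequence with finite support. We put
\[
\bar F(x)=P(X>x)=P(X_i>x_i\text{ for all }i),\qquad X_A=\min_{i\in A}X_i,\qquad \psi_A(t)=P(X_A>t).
\]
In subscripts we write $i$ for $\{i\}$ and $12$ for $\{1,2\}$.

\subsection{Pseudo Lack-of-Memory Property for Sequences}
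\begin{definition}
The sequence $X$ has the \emph{pseudo lack-of-memory property} if for every $A$ there is a generator $h_A$ such that
\begin{equation}\label{def}
\bar F(x+t\one_A)=\bar F(x)\otimes_{h_A}\psi_A(t)\qquad\text{for all }t\geq0\text{ and all $x$ supported in }A.
\end{equation}
It is \emph{gapless} if, almost surely, every $X_i$ is a limit of strictly smaller $X_j$'s.
\end{definition}

Equivalently, $X$ is gapless if almost surely there is never a next failure: for every $t\geq0$, the set $\{X_i:X_i>t\}$ has no smallest element. It is enough to check this for rational $t>0$.

\begin{lemma}\label{flow}
The sequence $X$ has the pseudo lack-of-memory property if and only if every $\psi_A$ is a homeomorphism of $[0,\infty)$ onto $(0,1]$ and, for $x$ supported in $A$,
\begin{equation}\label{floweq}
\bar F(x+t\one_A)=\Phi^A_t(\bar F(x)),\qquad\text{where }\Phi^A_t(w)=\psi_A\big(t+\psi_A^{-1}(w)\big).
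\end{equation}
In this case the functions $\psi_A$ determine the law of $X$.
\end{lemma}
\begin{proof}
Under (\ref{def}), the function $h_A^{-1}\circ\psi_A$ is continuous, turns sums into products, and decreases from $1$ to $0$. Hence $\psi_A(t)=h_A(e^{-ct})$ for some $c>0$, and (\ref{floweq}) follows. Conversely, take $h_A(w)=\psi_A(-\log w)$. Finally, every $x\neq0$ can be written as $x'+t\one_A$, where $A$ is the support of $x$ and $x'$ has a strictly smaller support. So (\ref{floweq}) determines $\bar F$ by induction.
\end{proof}

With $\Phi^A_t(0)=0$, the maps $\Phi^A_t$ are continuous and strictly increasing on $[0,1]$, and $\Phi^A_s\circ\Phi^A_t=\Phi^A_{s+t}$.

\subsection{Branching Processes and Completely Monotone Functions}
Let $\xi$ be a finite-valued subordinator starting at $0$, and let $Z\in(0,\infty)$ be independent of it. Put
\begin{equation}\label{lamperti}
\tau(y)=\int_0^y\frac{dv}{Z+\xi_v},\qquad \sigma_t=\inf\{y:\tau(y)>t\},\qquad Z_t=Z+\xi_{\sigma_t},
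\end{equation}
with $Z_t=\infty$ if $\sigma_t=\infty$. Then $\sigma_t=\int_0^tZ_s\,ds$. The processes $(Z_t)$ so obtained are exactly the non-decreasing continuous-state branching processes that start from a positive value and do not jump to infinity; see Lamperti (1967) and Caballero et al.\ (2009). We call them \emph{non-decreasing branching processes}.

We use Bernstein's theorem in the following form (Berg et al., 1984, Chapter 4). Write $\nabla_\theta\varphi=\varphi-\varphi(\cdot+\theta)$. Suppose that $\varphi:[0,\infty)\to[0,1]$ is right-continuous, that $\varphi(0)=1$, and that $\nabla_{\theta_1}\cdots\nabla_{\theta_n}\varphi\geq0$ for all $n$ and all $\theta_j>0$. Then $\varphi$ is the Laplace transform of a probability measure on $[0,\infty)$.

\section{Branching Shock Models}
\subsection{Construction}
A \emph{shock} is a pair $(r,I)\in[0,\infty)\times2^{\N}$ different from $o=(0,\emptyset)$. It raises the stress by $r$ and destroys the components in $I$. Let $b\geq0$, and let $\nu$ be a measure on the set of shocks with
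\begin{equation}\label{int}
\int\min(1,r)\,d\nu<\infty,\qquad \nu(\{(r,I):i\in I\})<\infty\quad\text{for all }i .
\end{equation}
For $\theta\geq0$ define
\begin{equation}\label{Psi}
\Psi_A(\theta)=b\theta+\int f_{\theta,A}\,d\nu,\qquad f_{\theta,A}(r,I)=1-e^{-\theta r}1_{\{I\cap A=\emptyset\}} .
\end{equation}
This function is continuous, concave and non-decreasing in $\theta$, and it is non-decreasing in $A$. We assume that
\begin{equation}\label{proper}
\int_0^1\frac{d\theta}{\Psi_i(\theta)}<\infty\qquad\text{for all }i .
\end{equation}
This is automatic if every component is hit by shocks at a positive rate.

\begin{definition}
Let $(y_n,r_n,I_n)$ be the points of a Poisson process with intensity $dy\,\nu(dr,dI)$, $y>0$, and let $Z\in(0,\infty)$ be independent of it. Put
\[
\xi_y=by+\sum_{y_n\leq y}r_n,\qquad Y_i=\inf\{y_n:i\in I_n\}\in(0,\infty].
\]
The sequence $X_i=\tau(Y_i)$, with $\tau$ as in (\ref{lamperti}), is the \emph{branching shock sequence} with parameters $(Z,b,\nu)$. A \emph{branching shock vector} is defined in the same way, with $[d]$ in place of $\N$.
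\end{definition}

Let $g(\theta)=\E e^{-\theta Z}$. Since $\Psi_A$ grows at most linearly, the first of the formulas
\begin{equation}\label{u}
\int_0^{u_A(t)}\frac{d\theta}{\Psi_A(\theta)}=t,\qquad U^A_t(\theta)=u_A\big(t+u_A^{-1}(\theta)\big)
\end{equation}
defines an increasing homeomorphism $u_A$ of $[0,\infty)$. The second defines a flow with $\partial_tU_t^A=\Psi_A(U^A_t)$.

\begin{proposition}\label{suff}
A branching shock sequence consists of lifetimes and has the pseudo lack-of-memory property, with $\psi_A=g\circ u_A$. Moreover $P(X>x\mid Z)=e^{-Z\ell(x)}$, where $\ell(0)=0$ and $\ell(x+t\one_A)=U^A_t(\ell(x))$ for $x$ supported in $A$.
\end{proposition}
\begin{proof}
Write $P_z$ for the law given $Z=z$, and put $R_y=z+\xi_y$ and $Y_A=\min_{i\in A}Y_i$. Fix $A$ and $t,\theta>0$. For finite $y\leq\sigma_t$ let
\[
\vartheta_y=U^A_{t-\tau(y)}(\theta)\geq\theta,\qquad V_y=1_{\{Y_A>y\}}\exp(-\vartheta_yR_y).
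\]
Since $d\vartheta_y=-\Psi_A(\vartheta_y)\,dy/R_y$, the continuous part of $dV_y$ is $V_y\,(\Psi_A(\vartheta_y)-b\vartheta_y)\,dy$. At a shock $(r,I)$ the process jumps by $-V_{y-}f_{\vartheta_y,A}(r,I)$. By (\ref{Psi}), the compensator of the jumps cancels the continuous part. Hence $V$ stopped at $\sigma_t$ is a bounded martingale.

On $\{\sigma_t=\infty\}$ we have $\tau(\infty)\leq t$, so $R_y\to\infty$ and $V_y\to0$. Also $\{Y_A>\sigma_t\}=\{X_A>t\}$. Therefore
\[
\E_z\big[e^{-\theta Z_t};\,X_A>t\big]=e^{-zU^A_t(\theta)},
\]
and this extends to $\theta=0$ by monotone convergence. For $x$ supported in $A$, the strong Markov property of the Poisson process at $\sigma_t$ gives
\[
P_z(X>x+t\one_A)=\E_z\big[P_{Z_t}(X>x);\,X_A>t\big].
\]
Induction on the size of the support now shows that $P_z(X>x)=e^{-z\ell(x)}$, with the stated recursion for $\ell$. Thus $\bar F=g\circ\ell$ and $\psi_A=g\circ u_A$. In particular each $X_i$ is a lifetime, and (\ref{floweq}) holds.
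\end{proof}

\subsection{Examples}
\begin{example}\label{gomp}
Suppose that $\nu(r>0)=0$. If $b=0$, then $X_i=Y_i/Z$, a scale mixture of Marshall-Olkin sequences. If $b>0$, then $X_i=b^{-1}\log(1+bY_i/Z)$. For constant $Z$ the latter has Gompertz margins with growth rate $b$.
\end{example}

\begin{example}
Let $Z=1$, $b=0$ and $\nu=\delta_{(1,\emptyset)}+\beta\sum_i\delta_{(0,\{i\})}$ with $\beta>0$. The components are conditionally independent, with hazard rate $\beta$ times a Yule process. For $|A|=k$ we have $\Psi_A(\theta)=1-e^{-\theta}+k\beta$, so
\[
\psi_A(t)=\frac{1+k\beta}{1+k\beta e^{(1+k\beta)t}},\qquad
v\otimes_{h_A}w=\frac{vw}{1+(1-v)(1-w)/(k\beta)} .
\]
\end{example}

\begin{example}
Let $d=2$, $b=0$ and $\nu=\gamma\big[\alpha_1\delta_{(1,\{2\})}+\alpha_2\delta_{(1,\{1\})}+(1-\alpha_1-\alpha_2)\delta_{(0,\{1,2\})}\big]$, where $\gamma,\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2\leq1$. A single failure raises the stress on the survivor by one unit. Here $\Psi_{12}=\gamma$ and $\Psi_i(\theta)=\gamma(1-\alpha_ie^{-\theta})$, so
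\[
\bar F(x_1,x_2)=\E\Big[\big(\alpha_2e^{\gamma x_1}+\alpha_1e^{\gamma x_2}+(1-\alpha_1-\alpha_2)e^{\gamma\max(x_1,x_2)}\big)^{-Z}\Big].
\]
This is the family of Section 3.3.1 in Mulinacci and Ricci (2025).
\end{example}

\section{Characterization of the Pseudo Lack-of-Memory Property}
\begin{theorem}\label{main}
A gapless sequence of lifetimes has the pseudo lack-of-memory property if and only if it has the law of a branching shock sequence.
\end{theorem}

Sufficiency is Proposition \ref{suff}. In Subsections 4.1--4.4, $X$ is a sequence with the pseudo lack-of-memory property, and we work on the $\sigma$-field that it generates. Gaplessness is not assumed until Subsection 4.4.

\subsection{First Failures}
We call a non-empty set $N\subset\N$ \emph{rich} if, almost surely, the family $(X_i)_{i\in N}$ has no smallest member. A rich set is infinite.

A family $(X'_i)_{i\in N}$ of $(0,\infty)$-valued random variables is a \emph{distortion of $X$ on $N$} if there is a function $\phi$ with $P(X'>x)=\phi(\bar F(x))$ for all $x$ supported in $N$. We do not require $\phi$ to be continuous.

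For $A\subset B$ let $a_{AB}=\psi_B^{-1}\circ\psi_A$, an increasing homeomorphism of $[0,\infty)$. The second part of the next lemma extends an observation of Ricci (2024): the mass on the diagonal does not depend on the generator.

\begin{lemma}\label{ties}
\begin{enumerate}
\item The function $a_{AB}$ is locally Lipschitz, with right derivative
\begin{equation}\label{ader}
a_{AB}'(s)=1-\frac{P(X_A-X_B>s)}{\psi_A(s)},\qquad s\geq0 .
\end{equation}
\item A distortion of $X$ on $N$ has almost surely no smallest member if and only if $N$ is rich.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X'$ be a distortion on $N$, let $A\subset B\subset N$, and write $a=a_{AB}$. By (\ref{floweq}), $\bar F(s\one_A+t\one_B)=\psi_B(t+a(s))$. Hence
\[
P(X'_B>t,\ X'_A>t+s)=P(X'_B>t+a(s)).
\]
Subtract both sides from $P(X'_B>t)$ and integrate over $t>0$. This gives
\[
\E\min\big\{X'_B,\ (s-X'_A+X'_B)^+\big\}=\E\min\{X'_B,\ a(s)\},
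\]
which can be rewritten as
\begin{equation}\label{key}
\int_0^sP(X'_A-X'_B\leq v<X'_A)\,dv=\int_0^{a(s)}P(X'_B>t)\,dt .
\end{equation}
For $X'=X$, the integrand on the left is the right-continuous function $\psi_A(v)-P(X_A-X_B>v)$. The integrand on the right is positive and continuous, and $\psi_B(a(s))=\psi_A(s)$. This proves 1.

For general $X'$, divide (\ref{key}) by $s$ and let $s\downarrow0$. We get $P(X'_A=X'_B)=a'(0)=P(X_A=X_B)$. Taking $A=\{i\}$ and $B\uparrow N$ shows that $P(X'_i=\inf_{j\in N}X'_j)=P(X_i=\inf_{j\in N}X_j)$, which proves 2.
\end{proof}

\begin{lemma}\label{zero}
If $N$ is rich and $L=\inf_{i\in N}X_i$, then $P(L=0)>0$.
\end{lemma}
\begin{proof}
Choose $A\subset B\subset N$ and $s_0>0$ with $P(X_A-X_B>s_0)>0$, and put $a=a_{AB}$. By (\ref{ader}), $a'<1$ on $[0,s_0]$. For $B\subset C\subset N$ let $m_C(s)=\int_0^{a_{BC}(s)}\psi_C(t)\,dt$. By (\ref{key}), as $C\uparrow N$,
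\[
m_C(s)\to m(s)=\int_0^sp(v)\,dv,\qquad p(v)=P(X_B-L\leq v<X_B).
\]
The function $p$ is right-continuous, and $p(0)=0$ because $N$ is rich.

For $s,t\geq0$ and $\varepsilon>0$ we have
\[
P(X_C>t,\ X_B\leq t+\varepsilon,\ X_A>t+\varepsilon+s)\leq P(X_C>t,\ X_B\leq t+\varepsilon).
\]
By (\ref{floweq}) this reads
\[
\psi_C\big(t+a_{BC}(a(s+\varepsilon))\big)-\psi_C\big(t+a_{BC}(a(s)+\varepsilon)\big)\leq\psi_C(t)-\psi_C\big(t+a_{BC}(\varepsilon)\big).
\]
Integrating over $t>0$ and letting $C\uparrow N$, we obtain
\[
m(a(s)+\varepsilon)-m(a(s+\varepsilon))\leq m(\varepsilon).
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The result is $p(a(s))(1-a'(s))\leq p(0)=0$. So $p$ vanishes on $[0,a(s_0)]$, and almost surely the interval $[X_B-L,X_B)$ contains no rational point of $[0,a(s_0)]$. Hence $L=0$ almost surely on $\{X_B\leq a(s_0)\}$, an event of positive probability.
\end{proof}

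\subsection{The Initial Frailty}
For $x$ supported in $A$ and $s\geq0$, the event $\{X>x,\ X_C>s\}$ contains $\{X>x+s\one_{A\cup C}\}$, and
\begin{equation}\label{err}
\{X>x,\ X_C>s\}\setminus\{X>x+s\one_{A\cup C}\}\ \subset\ \bigcup_{i\in A}\{x_i<X_i\leq x_i+s\}.
\end{equation}
The right-hand side does not depend on $C$ and decreases to the empty set as $s\downarrow0$.

\begin{lemma}\label{germ}
Let $C_1\subset C_2\subset\cdots$ and $s_k\to0$. Suppose that $1_{\{X_{C_k}>s_k\}}$ converges weakly in $L^2$ to $M$. Then there is a continuous function $\Gamma$ on $[0,1]$ such that $\E[M;X>x]=\Gamma(\bar F(x))$ for every $x$. Moreover $\Phi^{C_k}_{s_k}\to\Gamma$ uniformly.
\end{lemma}
\begin{proof}
By (\ref{err}) and (\ref{floweq}), $\E[M;X>x]=\lim_k\Phi^{A\cup C_k}_{s_k}(\bar F(x))$ whenever $x$ is supported in $A$. Any two finitely supported sequences are supported in a common $A$, so this quantity depends on $\bar F(x)$ only. Call it $\Gamma(\bar F(x))$ and put $\Gamma(0)=0$.

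Fix $i\in C_1$. Then $\Gamma(w)=\E[M;X_i>\psi_i^{-1}(w)]$, which is continuous in $w$. Taking $A=\{i\}$ shows that $\Phi^{C_k}_{s_k}\to\Gamma$ pointwise. The functions are monotone and the limit is continuous, so the convergence is uniform.
\end{proof}

\begin{proposition}\label{frailty}
Suppose that $\N$ is rich. There is a random variable $Z\in(0,\infty)$ with the following properties, where
\[
g(\theta)=\E e^{-\theta Z},\qquad \ell=g^{-1}\circ\bar F,\qquad U^A_t=g^{-1}\circ\Phi^A_t\circ g .
\]
\begin{enumerate}
\item For every $x$, $P(X>x\mid Z)=e^{-Z\ell(x)}$.
\item For every rich set $N$, $\inf_{i\in N}X_i=0$ almost surely.
\item For every rich set $N$ and every $\theta>0$, there are $C_k\uparrow N$ and $s_k\to0$ such that $U^{C_k}_{s_k}(\eta)\to\eta+\theta$ for all $\eta\geq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Construction of $Z$.} By Lemma \ref{zero} we can choose $c$ with $P(\inf_iX_i>0)<c<1$. Then $t_k=\psi_{[k]}^{-1}(c)\to0$. By weak compactness and a diagonal argument, there is a subsequence along which
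\[
1_{\{X_{[k]}>\theta t_k\}}\to M_\theta\quad\text{weakly in $L^2$, for every rational }\theta>0 .
\]
Limits involving $t_k$ are taken along this subsequence. We have $0\leq M_\theta\leq1$ and $\E M_1=c$.

Let $\Gamma_\theta$ be the function attached to $M_\theta$ by Lemma \ref{germ}. The semigroup property of $\Phi^{[k]}$ and uniform convergence give $\Gamma_\theta\circ\Gamma_\eta=\Gamma_{\theta+\eta}$. By (\ref{err}),
\[
\E[M_\theta M_\eta;X>x]=\lim_k\E[M_\theta;X>x+\eta t_k\one_{[k]}]
=\Gamma_\theta\big(\Gamma_\eta(\bar F(x))\big)=\E[M_{\theta+\eta};X>x].
\]
The events $\{X>x\}$ form a $\pi$-system that contains the whole space and generates $\sigma(X)$. Therefore $M_\theta M_\eta=M_{\theta+\eta}$ almost surely. It follows that $M_\theta=e^{-\theta Z}$, where $Z=-\log M_1\in[0,\infty]$. Since $g(\eta)=\Gamma_\eta(1)$, we have
\begin{equation}\label{shift}
\E[e^{-\theta Z};X>x]=\Gamma_\theta(\bar F(x)),\qquad \Gamma_\theta(g(\eta))=g(\theta+\eta)
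\end{equation}
for all rational $\theta,\eta>0$.

\emph{$Z$ is positive and finite.} Put $p=P(Z<\infty)=g(0+)$ and $q=P(Z=0)=g(\infty)$, so that $q\leq c\leq p$.

Suppose that $p<1$. Letting $\eta\downarrow0$ in (\ref{shift}) gives $\Gamma_1(p)=g(1)$. So $\E[e^{-Z};X>x]=\E e^{-Z}$ whenever $\bar F(x)=p$. The event $\{X>x\}$ then almost surely contains $\{Z<\infty\}$. As their probabilities agree, the two events are almost surely equal.

Suppose that $q>0$. Letting $\eta\to\infty$ gives $\Gamma_\theta(q)=q$. Letting $\theta\to\infty$ then gives $P(Z=0,X>x)=q$ whenever $\bar F(x)=q$. So $\{X>x\}=\{Z=0\}$ almost surely for such $x$.

In either case there is a level $w\in(0,1)$ such that all the events $\{X>x\}$ with $\bar F(x)=w$ coincide almost surely. Let $s_i=\psi_i^{-1}(w)$, and take $B=\{i,j\}$ with $i\neq j$ and $s_i\leq s_j$. Then
\[
w=P(X_i>s_i,X_j>s_j)\leq\psi_B(s_i)\leq\psi_i(s_i)=w .
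\]
Hence $\Phi^B_{s_i}(\psi_j(s_j-s_i))=\Phi^B_{s_i}(1)$, which forces $s_j=s_i$. Thus $a_{iB}(s_i)=a_{jB}(s_i)=s_i>0$. By (\ref{ader}) this is possible only if $X_i=X_B=X_j$ almost surely. So all the lifetimes coincide, although $\N$ is rich. This contradiction shows that $0<Z<\infty$ almost surely. In particular $g$ is a homeomorphism of $[0,\infty)$ onto $(0,1]$.

\emph{Proof of 1.} By (\ref{shift}) and continuity, for all $\theta\geq0$,
\begin{equation}\label{tilt}
\E[e^{-\theta Z};X>x]=g(\theta+\ell(x))=\E\big[e^{-\theta Z}e^{-Z\ell(x)}\big].
\end{equation}
Uniqueness of Laplace transforms gives the claim.

\emph{Proof of 2.} We have $P(\inf_iX_i>0)\leq\lim_k\psi_{[k]}(\theta t_k)=g(\theta)$ for all rational $\theta>0$, and $g(\infty)=0$. This settles $N=\N$. For any other rich set, apply the same argument to the sequence $(X_i)_{i\in N}$.

\emph{Proof of 3.} Take $C_k\uparrow N$ and $s_k=\psi_{C_k}^{-1}(g(\theta))$. By 2, $s_k\to0$. Passing to a subsequence, we may assume that $1_{\{X_{C_k}>s_k\}}$ has a weak limit $M$. Let $\Gamma$ be as in Lemma \ref{germ}. For rational $\eta>0$,
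\[
\Gamma(g(\eta))=\lim_j\E[M;X_{[j]}>\eta t_j]=\E[Me^{-\eta Z}]=\lim_k\E[e^{-\eta Z};X_{C_k}>s_k]=g(\eta+\theta),
\]
where the last equality is (\ref{tilt}). By continuity $\Gamma(g(\eta))=g(\eta+\theta)$ for all $\eta\geq0$. Since $\Phi^{C_k}_{s_k}\to\Gamma$, the claim follows.
\end{proof}

\subsection{Residual Lifetimes}
The next two lemmas will provide a frailty for the survivors at a later time.

\begin{lemma}\label{cm}
Let $\N$ and $N$ be rich, and let $X'$ be a distortion of $X$ on $N$. Write $P(X'>x)=\varphi(\ell(x))$. Then $\varphi$ is the Laplace transform of a probability measure on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of functions $\chi$ on $[0,\infty)$ for which there is a finite measure $\mu$ on $(0,\infty)^N$ with $\mu(\{\omega>x\})=\chi(\ell(x))$ for all $x$ supported in $N$. For $i\in N$, the map $s\mapsto\ell(s\one_i)$ is an increasing homeomorphism of $[0,\infty)$. So every $\chi\in\mathcal C$ is non-negative, non-increasing and right-continuous. We have $\varphi\in\mathcal C$. By Bernstein's theorem it suffices to show that each $\nabla_\theta$ maps $\mathcal C$ into itself.

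Let $\chi\in\mathcal C$, with measure $\mu$, and take $C_k$ and $s_k$ from part 3 of Proposition \ref{frailty}. Along a subsequence, the indicators of $\{\min_{i\in C_k}\omega_i>s_k\}$ converge weakly in $L^2(\mu)$ to some $M$ with $0\leq M\leq1$. By (\ref{err}), for $x$ supported in $N$,
\[
\int_{\{\omega>x\}}M\,d\mu=\lim_k\chi\big(U^{C_k}_{s_k}(\ell(x))\big).
\]
This depends on $\ell(x)$ only, so it equals $\tilde\chi(\ell(x))$ for some $\tilde\chi\in\mathcal C$. We have $\tilde\chi(\eta)=\chi(\eta+\theta)$ whenever $\chi$ is continuous at $\eta+\theta$, and hence for all $\eta$ by right-continuity. The measure $(1-M)\mu$ now shows that $\nabla_\theta\chi\in\mathcal C$.
\end{proof}

\begin{lemma}\label{resid}
Let $X'$ be a distortion of $X$ on $\N$, let $t>0$, and put $N_t=\{i:X'_i>t\}$. For almost every non-empty value $N$ of $N_t$, the family $(X'_i-t)_{i\in N}$ is, conditionally on $N_t=N$, a distortion of $X$ on $N$.
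\end{lemma}
\begin{proof}
Let $x$ and $x'$ be supported in $A$, with $\bar F(x)=\bar F(x')$. For every finite set $D$, possibly empty,
\[
\{D\subset N_t\}\cap\{X'>x+t\one_A\}=\{X'>x+t\one_{A\cup D}\}.
\]
By (\ref{floweq}), the probability of this event does not change if $x$ is replaced by $x'$. The events $\{D\subset N_t\}$ form a $\pi$-system that generates $\sigma(N_t)$. Hence, almost surely,
\begin{equation}\label{cond}
P(X'>x+t\one_A\mid N_t)=P(X'>x'+t\one_A\mid N_t).
\end{equation}
Take a regular conditional distribution. Outside a single null set, (\ref{cond}) holds for all $A$, all $i\in A$, all $x$ supported in $A$ with rational entries, and $x'=\psi_i^{-1}(\bar F(x))\one_i$. Approximation from above removes the restriction to rational entries. Given $N_t=N$, fix $i=\min N$ and let $A$ range over the finite subsets of $N$ that contain $i$. The claim follows, with $\phi(w)=P(X'_i-t>\psi_i^{-1}(w)\mid N_t=N)$.
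\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $X$ be gapless, so that $\N$ is rich. Take $Z$, $g$, $\ell$ and $U^A_t$ from Proposition \ref{frailty}, and put $u_A=g^{-1}\circ\psi_A$. Then $U^A_t(\theta)=u_A(t+u_A^{-1}(\theta))\geq\theta$. We must show that $u_A$ has the form (\ref{u}).

\medskip\noindent\emph{Step 1: the stress at time $t$.} For almost every value $z$ of $Z$, the conditional law $P_z$ of $X$ given $Z=z$ is gapless and has survival function $e^{-z\ell(x)}$. Fix one such $z>0$. Then $P_z$ is the law of a distortion of $X$ on $\N$.

Let $t>0$ and $N_t=\{i:X_i>t\}$. For $P_z$-almost every non-empty value $N$ of $N_t$, the residual lifetimes form a distortion of $X$ on $N$, by Lemma \ref{resid}. They have no smallest member, because $P_z$ is gapless. So $N$ is rich by Lemma \ref{ties}. By Lemma \ref{cm}, their conditional survival function is $\int e^{-v\ell(x)}\rho_N(dv)$ for a probability measure $\rho_N$ on $[0,\infty)$. This measure depends measurably on $N$, since its Laplace transform does.

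On an enlarged probability space, let $W$ have conditional law $\rho_{N_t}$ given $N_t$, with $W=z$ if $N_t=\emptyset$. Given $A$ and $\theta\geq0$, choose $x$ supported in $A$ with $\ell(x)=\theta$. Then
\[
e^{-zU^A_t(\theta)}=P_z(X>x+t\one_A)=\E_z\big[e^{-\theta W};A\subset N_t\big].
\]
Since $U^A_t(\theta)\geq\theta$, we get $\E_z[e^{-\theta(W-z)};A\subset N_t]\leq1$ for all $\theta$ and $A$. Letting $\theta\to\infty$ shows that $W\geq z$ almost surely. The law $\mu_t$ of $(W-z,\ \N\setminus N_t)$ is therefore a probability measure on $[0,\infty)\times2^{\N}$, and
\begin{equation}\label{mut}
e^{-z(U^A_t(\theta)-\theta)}=\int e^{-\theta r}1_{\{I\cap A=\emptyset\}}\,\mu_t(dr,dI).
\end{equation}

\medskip\noindent\emph{Step 2: differentiability.} As in the theory of affine processes (Keller-Ressel et al., 2011), the flow property turns regularity in $\theta$ into regularity in $t$. By (\ref{mut}), each $U^A_t$ is differentiable on $(0,\infty)$. Given $s>0$, the monotone function $u_A$ is differentiable at some $s_0\in(0,s)$. The identity $u_A(s+\varepsilon)=U^A_{s-s_0}(u_A(s_0+\varepsilon))$ shows that it is differentiable at $s$ as well. For $\theta>0$ define $\Psi_A(\theta)=u_A'(u_A^{-1}(\theta))$. With $\nu_t=\mu_t/(zt)$, formula (\ref{mut}) gives
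\begin{equation}\label{gen}
\Psi_A(\theta)=\lim_{t\downarrow0}\int f_{\theta,A}\,d\nu_t,\qquad\theta>0 .
\end{equation}

\medskip\noindent\emph{Step 3: the shock measure.} We use the compactness argument that underlies L\'evy-Khintchine formulas. For $\theta>0$, the functions $f_{\theta,A}$ are continuous on the compact metrizable space $K=[0,\infty]\times2^{\N}$. The open sets $\{f_{1,[k]}>1/k\}$ increase to $K\setminus\{o\}$. By (\ref{gen}), the $\nu_t$-measure of each of them stays bounded as $t\downarrow0$. The total mass of $(1-e^{-r})\nu_t$ also stays bounded, since $1-e^{-r}\leq f_{1,A}$.

Hence, along a sequence $t_n\downarrow0$, the measures $\nu_{t_n}$ converge vaguely on $K\setminus\{o\}$ to a Radon measure $\nu$, and $(1-e^{-r})\nu_{t_n}$ converges weakly on $K$ to a finite measure. The latter must be $b\delta_o+(1-e^{-r})\nu$ for some $b\geq0$. Now write
\[
f_{\theta,A}=1_{\{I\cap A\neq\emptyset\}}+\left[\frac{1-e^{-\theta r}}{1-e^{-r}}\,1_{\{I\cap A=\emptyset\}}\right](1-e^{-r}).
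\]
The first term is continuous, with compact support in $K\setminus\{o\}$. The function in brackets extends continuously to $K$, with value $\theta$ at $o$. Passing to the limit in (\ref{gen}) gives (\ref{Psi}) for $\theta>0$, and $\nu$ satisfies (\ref{int}). The mass of $\nu$ on $\{r=\infty\}$ is finite. We move it to the shock $(0,\N)$, which changes none of these integrals.

\medskip\noindent\emph{Step 4: identification.} On $(0,\infty)$ we have $u_A'=\Psi_A(u_A)$. The function $\Psi_A$ is non-negative, concave and not identically zero, so it is positive on $(0,\infty)$. As $u_A(0)=0$, we obtain (\ref{u}), and in particular (\ref{proper}). By Proposition \ref{suff}, the branching shock sequence with parameters $(Z,b,\nu)$ has the pseudo lack-of-memory property, with the same functions $\psi_A=g\circ u_A$ as $X$. By Lemma \ref{flow} the two laws coincide. \qed

\subsection{Uniqueness and the Role of Gaps}
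\begin{proposition}\label{unique}
Let $X$ be a gapless branching shock sequence, and put $\lambda_k=\Psi_{[k]}(0)$. Then $\lambda_k\to\infty$ and $P(\lambda_kX_{[k]}>\theta)\to g(\theta)$ for all $\theta\geq0$. The law of $X$ determines the law of $Z$ and the functions $\Psi_A$, up to replacing them by $cZ$ and $\Psi_A(c\,\cdot)/c$ with $c>0$.
\end{proposition}
\begin{proof}
By (\ref{Psi}), $\lambda_k\leq\Psi_{[k]}(\theta)\leq\lambda_k+\Psi_1(\theta)$. Part 2 of Proposition \ref{frailty} gives $\psi_{[k]}(t)\to0$ for $t>0$, so $u_{[k]}^{-1}(1)\to0$. By (\ref{u}) this forces $\lambda_k\to\infty$, and then $\lambda_ku_{[k]}^{-1}(\theta)\to\theta$. Hence $\psi_{[k]}(\theta/\lambda_k)\to g(\theta)$. By convergence of types, $g$ is determined up to scale. Once $g$ is fixed, so are $u_A=g^{-1}\circ\psi_A$ and $\Psi_A$.
\end{proof}

In a branching shock sequence every $\psi_A=g\circ u_A$ is infinitely differentiable on $(0,\infty)$. This shows that the hypothesis of Theorem \ref{main} cannot be removed, even for a single component.

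\begin{example}\label{sharp}
Let $E_0,E_2,E_3,\dots$ be unit exponential variables and let $V$ be uniform on $(0,1)$, all independent. Put $X_1=E_0+V$ and $X_i=\min(E_0,E_i)$ for $i\geq2$. Every failure time except $X_1$ is a limit of earlier ones. Equation (\ref{def}) holds with the ordinary product for $A\neq\{1\}$, and with $h_1(w)=\psi_1(-\log w)$ for $A=\{1\}$. But $\psi_1$ is not twice differentiable at $1$, so $X$ does not have the law of a branching shock sequence.

An exchangeable counterexample is $X_1=X_2=\cdots$, with any continuous, strictly decreasing survival function that is not smooth on $(0,\infty)$.
\end{example}

\section{Dependence Structure}
\subsection{Exchangeable Sequences}
Let $(\xi,\Lambda)$ be a bivariate subordinator, where $\xi$ is finite-valued and $\Lambda$ may jump to $+\infty$ but is not identically zero. Its Laplace exponent is
\begin{equation}\label{biv}
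\Psi(\theta,k)=b\theta+\beta k+\int\big(1-e^{-\theta r-ks}\big)\,\pi(dr,ds),\qquad \theta\geq0,\ k\in\N .
\end{equation}
Here $b,\beta\geq0$, and $\pi$ is a measure on $([0,\infty)\times[0,\infty])\setminus\{0\}$ that integrates $\min(1,r+s)$. Take $Z\in(0,\infty)$ and unit exponential variables $E_i$, independent of each other and of $(\xi,\Lambda)$. Put
\begin{equation}\label{exch}
X_i=\int_0^{Y_i}\frac{dy}{Z+\xi_y},\qquad Y_i=\inf\{y:\Lambda_y>E_i\}.
\end{equation}

\begin{theorem}\label{definetti}
Let $X$ be an exchangeable sequence of lifetimes.
\begin{enumerate}
\item Suppose that $P(X_1=\inf_iX_i)=0$. Then $X$ has the pseudo lack-of-memory property if and only if it has the law of a sequence (\ref{exch}).
\item Suppose that $P(X_1=X_2)=0$. Then $X$ has the pseudo lack-of-memory property if and only if there is a non-decreasing branching process $(Z_t)$ such that
\[
\bar F(x)=\E\exp\Big(-\sum_i\int_0^{x_i}Z_t\,dt\Big)\qquad\text{for all }x .
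\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Attach to each jump $(r,s)$ of $(\xi,\Lambda)$ a random set $I$ that contains each index independently with probability $1-e^{-s}$. For each $i$, add shocks $(0,\{i\})$ at rate $\beta$. Given $(\xi,\Lambda)$, the times at which the components are first hit are independent, with survival function $e^{-\Lambda_y}$. So (\ref{exch}) has the law of a branching shock sequence with $\Psi_A(\theta)=\Psi(\theta,|A|)$. This proves sufficiency.

Conversely, let $X$ have the property. By exchangeability and the hypothesis, every infinite set is rich. By de Finetti's theorem, $\{i:X_i>t\}$ is almost surely empty or infinite. Lemmas \ref{resid} and \ref{ties} show that, for every rational $t>0$, there is almost surely no first failure after $t$. Thus $X$ is gapless, and Subsection 4.4 applies.

The left-hand side of (\ref{mut}) now depends on $A$ only through $|A|$. The integrals in (\ref{mut}) determine $\mu_t$ on every set $\{i\notin I\}$. They therefore determine $\mu_t$, because $r=0$ on $\{I=\N\}$. So $\mu_t$ is invariant under finite permutations of $\N$. By de Finetti's theorem, applied conditionally on $r$, the right-hand side of (\ref{mut}) equals $\int e^{-\theta r-|A|s}\tilde\mu_t(dr,ds)$ for a probability measure $\tilde\mu_t$ on $[0,\infty)\times[0,\infty]$.

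Put $\pi_t=\tilde\mu_t/(zt)$. By (\ref{gen}), $\int(1-e^{-r-s})\,d\pi_t$ stays bounded as $t\downarrow0$. Along a sequence of times, $\pi_t$ therefore converges vaguely on $[0,\infty]^2\setminus\{0\}$ to some $\pi$, and
\[
(1-e^{-r})\pi_t\to b\delta_0+(1-e^{-r})\pi,\qquad (1-e^{-s})\pi_t\to\beta\delta_0+(1-e^{-s})\pi
\]
weakly on $[0,\infty]^2$. Write $1-e^{-\theta r-ks}=(1-e^{-\theta r})+e^{-\theta r}(1-e^{-ks})$ and pass to the limit as in Step 3. After moving the mass on $\{r=\infty\}$ to the point $(r,s)=(0,\infty)$, we get $\Psi_A(\theta)=\Psi(\theta,|A|)$ with $\Psi$ as in (\ref{biv}). By Proposition \ref{unique}, $\Psi(0,k)\to\infty$, so $\Lambda$ is not identically zero. Lemma \ref{flow} identifies the law of $X$ with that of (\ref{exch}).

2. Without ties $P(X_1=X_{[k]})=1/k$, so part 1 applies. If $\pi(s>0)>0$, then with positive probability the first shock that hits $\{1,2\}$ hits both components, which is excluded. Hence $\Lambda_y=\beta y$ with $\beta>0$. Replacing $Z$ by $\beta Z$ and $\xi_y$ by $\beta\xi_{y/\beta}$, we may take $\beta=1$. Then $X_i=\tau(E_i)$, and $\{X_i>t\}=\{E_i>\int_0^tZ_s\,ds\}$ by (\ref{lamperti}). This gives the formula. Conversely, the formula describes (\ref{exch}) with $\Lambda_y=y$.
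\end{proof}

\subsection{Common Generators and Independence}
\begin{proposition}\label{dep}
Let $X$ be a gapless sequence with the pseudo lack-of-memory property.
\begin{enumerate}
\item One generator serves for all $A$ if and only if $X$ has the law of $(Y_i/Z)$, where $(Y_i)$ is a Marshall-Olkin sequence and $Z>0$ is independent of it.
\item The sequence is associated: bounded non-decreasing functions of finitely many $X_i$ are non-negatively correlated.
\item If two of the lifetimes are independent, then either all the margins are exponential or all are Gompertz with one common growth rate.
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem \ref{main} we may take $X$ to be a branching shock sequence.

1. With a common generator $h$ we have $\psi_A(t)=h(e^{-c_At})$, so all the minima $X_A$ have the same law up to scale. By Proposition \ref{unique} and convergence of types, $g(\theta)=h(e^{-c\theta})$ for some $c>0$. Thus every $u_A$ is linear and every $\Psi_A$ is constant. These functions do not change if we set $b=0$ and replace each shock $(r,I)$ by $(0,I)$, discarding those with $I=\emptyset$. This gives $X_i=Y_i/Z$. Conversely, such a sequence has the common generator $h(w)=g(-\log w)$.

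2. Each $X_i$ is a non-increasing function of $Z$. It is also non-increasing in the Poisson configuration, because an extra shock can only raise $\xi$ and lower $Y_i$. Bounded non-increasing functions of a Poisson process are non-negatively correlated (the Harris inequality; Last and Penrose, 2017, Chapter 20). So $X$ is associated given $Z$. The conditional expectations of two non-decreasing functions of $X$ are both non-increasing in $Z$, so they too are non-negatively correlated.

3. Let $X_1$ and $X_2$ be independent. Association given $Z$ yields $u_{12}\leq u_1+u_2$. Hence, at every $t>0$,
\[
g(u_1)g(u_2)=g(u_{12})\geq g(u_1+u_2)\geq g(u_1)g(u_2).
\]
The last inequality is strict unless $Z$ is constant. So $Z$ is constant and $u_{12}=u_1+u_2$. Differentiating this identity, we find
\[
0=\Psi_1(u_1)+\Psi_2(u_2)-\Psi_{12}(u_1+u_2)=\int f_{u_1,\{1\}}\,f_{u_2,\{2\}}\,d\nu .
\]
The integrand is positive where $r>0$. Therefore $\nu(r>0)=0$, and Example \ref{gomp} applies.
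\end{proof}

\subsection{Extendible Vectors}
Call a vector of lifetimes \emph{extendible} if it has the law of the first $d$ terms of a gapless sequence with the pseudo lack-of-memory property.

\begin{proposition}
A vector is extendible if and only if it has the law of a branching shock vector. If $(X_1,X_2)$ is extendible and satisfies (\ref{PLMP}) with generator $h$, then the undistorted margins $\bar G_i=h^{-1}\circ\psi_i$ have non-decreasing hazard rates.
\end{proposition}
\begin{proof}
Necessity follows from Theorem \ref{main}, on replacing each $I$ by $I\cap[d]$ and discarding $o$. For sufficiency, add shocks $(0,\{j\})$ at unit rate for every $j>d$. The new times $Y_j$ are dense in $(0,\infty)$, and $\tau$ is continuous and strictly increasing on $[0,\infty]$. So the extended sequence is gapless.

For the second claim, $\psi_{12}(t)=h(e^{-\lambda t})$ for some $\lambda>0$. Hence $-\log\bar G_i=\lambda\,u_{12}^{-1}\circ u_i$, and the hazard rate is $\lambda\,(\Psi_i/\Psi_{12})\circ u_i$. By (\ref{Psi}), $\Psi_{12}-\Psi_i$ is non-negative and non-increasing, while $\Psi_{12}$ is non-decreasing. So $\Psi_i/\Psi_{12}$ is non-decreasing.
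\end{proof}

In particular, the bivariate laws of Ricci (2024) built on Pareto functions $\bar G_i$ are not extendible, whatever the generator. By Proposition \ref{dep}, neither is any solution with negative correlation.

\section{Conclusions}
For gapless sequences of lifetimes, the pseudo lack-of-memory property has a single explanation: Marshall-Olkin shocks whose rates are proportional to a non-decreasing branching process. The generators, which the definition leaves unrelated, can all be taken as $h_A(w)=g(u_A(-\log w))$. They are thus determined by one frailty distribution, one drift and one shock measure. For exchangeable sequences without ties, the property characterizes branching hazard rates.

Sequences with gaps are not classified here, and Example \ref{sharp} shows that they admit other solutions. We have also not treated lifetimes that are infinite with positive probability.

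\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Berg, C., Christensen, J.P.R., Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer.
\item Bernhart, G., Escobar Anel, M., Mai, J.-F., Scherer, M. (2013). Default models based on scale mixtures of Marshall-Olkin copulas: properties and applications. \emph{Metrika} 76.
\item Br\"uck, F., Mai, J.-F., Scherer, M. (2023). Exchangeable min-id sequences: characterization, exponent measures and non-decreasing id-processes. \emph{Extremes} 26. arXiv:2010.03279.
\item Caballero, M.E., Lambert, A., Uribe Bravo, G. (2009). Proof(s) of the Lamperti representation of continuous-state branching processes. \emph{Probability Surveys} 6.
\item Duffie, D., G\^arleanu, N. (2001). Risk and valuation of collateralized debt obligations. \emph{Financial Analysts Journal} 57.
\item Karlin, S., Tavar\'e, S. (1982). Linear birth and death processes with killing. \emph{Journal of Applied Probability} 19.
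\item Keller-Ressel, M., Schachermayer, W., Teichmann, J. (2011). Affine processes are regular. \emph{Probability Theory and Related Fields} 151.
\item Kimberling, C.H. (1974). A probabilistic interpretation of complete monotonicity. \emph{Aequationes Mathematicae} 10.
\item Lamperti, J. (1967). Continuous state branching processes. \emph{Bulletin of the American Mathematical Society} 73.
\item Last, G., Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Mai, J.-F. (2020). The infinite extendibility problem for exchangeable real-valued random vectors. \emph{Probability Surveys} 17. arXiv:1907.04054.
\item Mai, J.-F., Scherer, M. (2009). L\'evy-frailty copulas. \emph{Journal of Multivariate Analysis} 100.
\item Marshall, A.W., Olkin, I. (1967). A multivariate exponential distribution. \emph{Journal of the American Statistical Association} 62.
\item Marshall, A.W., Olkin, I. (2015). A bivariate Gompertz-Makeham life distribution. \emph{Journal of Multivariate Analysis} 139.
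\item Muliere, P., Scarsini, M. (1987). Characterization of a Marshall-Olkin type class of distributions. \emph{Annals of the Institute of Statistical Mathematics} 39.
\item Mulinacci, S., Ricci, M. (2025). Kaminsky type functional equations and bivariate residual lifetimes distributions. arXiv:2508.05079.
\item Ricci, M. (2024). A generalization of bivariate lack-of-memory properties. arXiv:2401.11457.
\item Sloot, H. (2020). The de Finetti representation of generalised Marshall-Olkin sequences. \emph{Dependence Modeling} 8.
\end{list}
\end{document}
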